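# An Expressive Completeness Theorem for Epistemic Strategy Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the expressive power of Huang and van der Meyden's epistemic strategy logic ESL on finite systems with memoryless strategies. Call a system recurrent if some strategy profile generates a strongly connected transition graph whose non-branching stretches have length at most a fixed bound. On recurrent systems, ESL defines every isomorphism-invariant polynomial-space property of the strategy space, once strategies that allow the same transitions are identified. Where no two strategies are identified, it defines exactly these properties. The bound on non-branching stretches is necessary. On arbitrary finite systems, by contrast, ESL cannot express common knowledge given a group's strategies, the notion that motivated it. We also confirm that the variable-free logic cannot express ability under common knowledge.

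## 1 Introduction

Logics of knowledge and strategy have usually grown one operator at a time, with a new modality for each new way of combining ability and information [4, 5]. Huang and van der Meyden proposed a common basis for them. They made strategies components of the global state, so that ordinary knowledge operators can range over strategies [2]. To deal with common knowledge, they then added quantifiers over global states, obtaining the logic ESL [1, 3].

The evidence that ESL is an adequate basis consists of translations of particular notions. Such evidence cannot show that the next notion will be expressible too. For that one needs a description, independent of syntax, of everything the logic can say.

We give such a description for finite systems that are *recurrent*: some profile generates a strongly connected transition graph whose non-branching stretches have bounded length. On these systems ESL defines every invariant property that can be decided in space polynomial in the size of the strategy space, after identifying strategies that allow the same transitions. No ordering of states or strategies is assumed. Among classes of strongly connected graphs, the length bound is exactly the condition under which this holds (Theorem 1).

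As a consequence, consider strongly connected environments that record actions and mark their initial states. Fix the action sets, not all singletons, and make all memoryless strategies available. Then ESL defines exactly the invariant properties decidable in space $2^{O(n)}$, where $n$ is the number of states (Theorem 2). These include properties that look far removed from its syntax, such as the existence of a *perfect recall* strategy for a safety goal under imperfect information.

Some hypothesis like recurrence is needed. In [1], an ESL formula is proposed for the common knowledge that a group $G$ has when it takes into account the strategies of a group $H$, and similar ideas are said to handle knowledge-based programs with common knowledge. The formula is correct when every state is initial. We show that on arbitrary finite environments no ESL formula expresses this notion, and that the existence of an implementation of such a program is not expressible either (Theorem 3). On recurrent systems a different formula does express the notion. Finally, we prove the inexpressibility result for the variable-free logic that was conjectured in [1] (Theorem 4).

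### 1.1 Strategy space and the logic

We recall the definitions of [1]. Fix a finite set $Ags$ of agents and a finite nonempty set $Prop$ of propositions. An *environment* $E=\langle S,I,Acts,\to,\{O_i\}_{i\in Ags},\pi\rangle$ has states $S$, a nonempty set $I$ of initial states, joint actions $Acts=\prod_i Acts_i$, transitions ${\to}\subseteq S\times Acts\times S$, observation functions $O_i$ on $S$, and a valuation $\pi$. Every state has a successor under every joint action. All environments in this paper are finite.

A *strategy* for $i$ assigns a nonempty subset of $Acts_i$ to each state. It is *uniform* if it depends only on $O_i(s)$, and *deterministic* if its values are singletons. This gives four sets of profiles: $\Sigma^{all}(E)$, $\Sigma^{unif}(E)$, $\Sigma^{det}(E)$ and $\Sigma^{unif,det}(E)$. The *graph* of a profile $\alpha$ has vertex set $S$, and an edge $(s,t)$ whenever $(s,b,t)\in{\to}$ for some $b\in\prod_i\alpha_i(s)$.

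A *system* is a pair $(E,\Sigma)$, where $\Sigma$ is a nonempty set of profiles. Its *runs* are the sequences $r=(s_0,\alpha)(s_1,\alpha)\dots$ with $\alpha\in\Sigma$, $s_0\in I$, and $s_0s_1\dots$ a path in the graph of $\alpha$. A *point* is a run together with a time. Let $W$ be the set of *global states* $(s,\alpha)$ that occur in runs.

The set of *indices* is $J=Ags\cup\sigma(Ags)\cup\{e\}$. The components of $g=(s,\alpha)$ are $g_e=s$, $g_i=O_i(s)$ and $g_{\sigma(i)}=\alpha_i$. Write $g\sim_j g'$ if $g_j=g'_j$. The formulas of ESL are

$$\phi::=p\mid\neg\phi\mid\phi\vee\phi\mid A\phi\mid\bigcirc\phi\mid\phi\,U\,\phi\mid\exists x.\phi\mid\mathtt e_j(x)\mid D_G\phi\mid C_G\phi ,$$

with $j\in J$ and $G\subseteq J$. They are evaluated at points, relative to an assignment of elements of $W$ to the variables.

- The temporal operators are those of CTL\*.
- The quantifier $\exists x$ ranges over $W$ and leaves the point unchanged.
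- The atom $\mathtt e_j(x)$ holds if the current global state is $\sim_j$-related to $x$.
- $D_G$ ranges over all points whose global state is related to the current one by $\bigcap_{j\in G}\sim_j$. In particular, $D_\emptyset$ ranges over all points.
- $C_G$ does the same for the transitive closure of $\bigcup_{j\in G}\sim_j$, and $C_\emptyset\phi$ means $\phi$.

There are no past operators, so truth at a point depends only on the remaining suffix of the run. We write $\Diamond$ and $\Box$ for "eventually" and "always", and put

$$\mathtt e_G(x)=\bigwedge_{j\in G}\mathtt e_j(x),\qquad at(x)=\mathtt e_e(x),\qquad \blacklozenge\phi=\neg D_\emptyset\neg\phi,\qquad \mathsf{EX}\,\phi=\neg A\bigcirc\neg\phi .$$

The formula $\bigcirc_\beta\phi=\bigcirc(\neg\beta\,U\,(\beta\wedge\phi))$ says that $\phi$ holds at the next time at which $\beta$ does. A formula is *rigid* if its truth does not depend on the point. Every formula $\blacklozenge\phi$ is rigid, and rigid formulas are closed under Boolean operations and quantifiers.

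### 1.2 Queries on strategy space

A system determines a finite relational structure $M$. Its universe is $W$, and its relations are the one-step transition relation, the equivalences $\sim_j$, and the propositions. A *query* is an isomorphism-closed class of finite structures with a distinguished element. A *PSPACE query* is one decidable in space polynomial in the size of the structure. Note that $M$ may be exponentially larger than $E$.

**Proposition 1.** *For each ESL sentence $\phi$, the truth of $A\phi$ at a global state $g$ is given by a PSPACE query on $(M,g)$.*

*Proof.* Replace each quantifier by a disjunction over $W$, and treat the resulting atoms $\mathtt e_j(g')$ as propositions. For fixed $\phi$ the new formula has polynomial size. Label $M$ with its state subformulas from the inside out. Each step is a graph search or an instance of LTL model checking, which is in PSPACE [6]. The result is invariant under isomorphisms of $M$. ∎

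For the converse we describe a strategy by what can happen when it is used. The *footprint* $fp(\alpha_i)$ is the set of pairs $(s,t)$ that occur as consecutive environment states in some run in which $i$ uses $\alpha_i$. For $g=(s,\alpha)$ put

$$\bar g=(s,\langle fp(\alpha_i)\rangle_{i\in Ags}).$$

The *reduced strategy space* $\bar M$ has universe $\{\bar g\mid g\in W\}$. In it, $\sim_{\sigma(i)}$ is equality of the $i$th footprint, and the other relations are the images of those of $M$.

A system is *faithful* if distinct strategies of an agent that occur in $\Sigma$ have distinct footprints. In that case $\bar M\cong M$. In general the reduction can lose information. We will see in Section 3 that, when actions are recorded, it forgets only what a strategy prescribes at states that are never reached while it is in use.

## 2 Expressive Completeness

A *thread* in a directed graph is a simple path all of whose vertices have in-degree one and out-degree one. Its length is its number of vertices. A system is *$c$-recurrent* if the graph of some profile in $\Sigma$ is strongly connected and has no thread of length greater than $c$. In such a system every state occurs in some run.

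**Theorem 1.** *For a class $\mathcal C$ of finite strongly connected directed graphs, the following are equivalent.*

1. *The threads of the graphs in $\mathcal C$ have bounded length.*
2. *For every PSPACE query $Q$ there is an ESL sentence $\phi$ such that, in every system having a profile whose graph is in $\mathcal C$, the sentence $\phi$ holds at a point with global state $g$ if and only if $(\bar M,\bar g)\in Q$.*

*In particular, for each $c$, the properties of global states definable in ESL over faithful $c$-recurrent systems are exactly the PSPACE queries.*

The idea is to have a run spell out a computation. The main difficulty is that a run must follow the edges of an arbitrary graph. On its way to a state that it means to mention, it passes through many others, and the formula has to tell which one was meant.

### 2.1 Writing on a run

**Lemma 1.** *Fix $c$ and a finite set $T$ of tags. There are formulas $out_\tau(u,y,z)$, for $\tau\in T$, whose only atoms have the form $at(\cdot)$, with the following property. Take any $c$-recurrent system with $|S|>c$, and any sequence*

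$$(\tau_0,s_0,t_0),\dots,(\tau_K,s_K,t_K)$$

*in $T\times S\times S$. Then there are a value of $u$, a run $r$, and times $m_0<\dots<m_K$ such that, for $m_0\le m\le m_K$, the formula $out_\tau(u,y,z)$ holds at $(r,m)$ exactly when $m=m_j$ and $(\tau,y_e,z_e)=(\tau_j,s_j,t_j)$ for some $j$.*

*Proof.* Variables will matter only through their environment states, so we treat them as ranging over $S$. We work in the graph of a profile that witnesses recurrence. Every infinite path in this graph is a suffix of a run.

Since $|S|>c$, the graph is not a simple cycle. In particular $|S|\geq2$. Choose a simple cycle $Z$ in it. Some edge that does not belong to $Z$ ends at a vertex of $Z$. Let $u$ be the predecessor of that vertex on $Z$.

**Step 1: a function that can be read from the future.** Choose an infinite path $\rho$ that starts at $u$, visits every state, and then goes round $Z$ forever. For $s$ on $Z$, let $f(s)$ be its successor on $Z$. For any other $s$, let $f(s)$ be the state that follows the last visit of $\rho$ to $s$.

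Outside $Z$, applying $f$ increases the time of the last visit. Iterating $f$ from any state therefore leads to $Z$, and then to $u$. So $S$ is a tree with root $u$, in which the parent of $s\neq u$ is $f(s)$.

Our run will end with $\rho$. At every time up to the start of $\rho$, the formula

$$F(y,z)=\Diamond\big(at(y)\wedge\Box(at(y)\Rightarrow\bigcirc at(z))\big)$$

holds exactly when $z=f(y)$, whatever the earlier part of the run may be.

Call an edge $(s,t)$ with $t\ne f(s)$ a *detour*, with *source* $s$ and *target* $t$. Detours exist, because the graph is not a cycle. Before $\rho$ starts, the run is about to take a detour exactly when it satisfies

$$dev=\exists y.\exists z.\big(at(y)\wedge\bigcirc at(z)\wedge\neg F(y,z)\big).$$

**Step 2: describing states by detours.** We claim that every state has the form $f^j(b)$, where $j\le c+1$ and $b$ is one of the following:

- (a) the root $u$;
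- (b) the source of a detour;
- (c) the lowest common ancestor of the targets of two detours, which may be equal.

First, every leaf of the tree is a target. A leaf has an incoming edge, and if this edge is not a detour it must be $(u,f(u))$. By the choice of $u$, the state $f(u)$ has a second incoming edge. If $f(u)$ is a leaf, that edge is a detour.

Call a state *special* if it is $f(u)$ or is of kind (a), (b) or (c). All targets are special, and so are all states of out-degree at least two. A state of in-degree at least two that is neither $f(u)$ nor a target has two children. It is then the lowest common ancestor of two leaves, so it too is special.

Thus a state that is not special has in-degree and out-degree one, and is the $f$-image of its predecessor. Walking backwards from it, we meet a special state within $c$ steps, by the bound on threads. This proves the claim.

**Step 3: reading the descriptions.** An *excursion* is a segment of a path that starts at $u$ and ends just before the next visit to $u$. One turn of $Z$ is an excursion without detours, which we call *blank*. For each detour $\varepsilon$, form an excursion $P_\varepsilon$ as follows: take a simple path from $u$ to the source of $\varepsilon$, take $\varepsilon$, and follow $f$ back to $u$. The last detour taken in $P_\varepsilon$ is $\varepsilon$.

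Write $N$ for $\bigcirc_{at(u)}$, the operator that moves to the next excursion. Define

$$\begin{aligned}
last&=dev\wedge\bigcirc(\neg dev\;U\;at(u)),\\
src(y)&=(\neg\bigcirc at(u))\;U\;(last\wedge at(y)),\\
rest(y)&=(\neg\bigcirc at(u))\;U\;\big(last\wedge\bigcirc(\neg at(u)\;U\;at(y))\big),\\
both(y)&=rest(y)\wedge N\,rest(y),\\
meet(y)&=both(y)\wedge\neg\exists z.\big(both(z)\wedge\neg at(z)\wedge F(z,y)\big),\\
blank&=\neg\exists y.src(y).
\end{aligned}$$

Evaluate these at the start of an excursion that precedes $\rho$, so that the current state is $u$. The formula $blank$ is true for a turn of $Z$ and false for each $P_\varepsilon$. For $P_\varepsilon$, the formula $src$ defines the source of $\varepsilon$, and $rest$ defines the tree path from its target to $u$, including both ends. If the next excursion is $P_{\varepsilon'}$, then $meet$ defines the lowest common ancestor of the two targets.

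So $at(y)$, $src(y)$ and $meet(y)$ read the three kinds of state in Step 2. Composing each of them with $F$ at most $c+1$ times gives a finite list of formulas $dec_\mu(y)$, which depends only on $c$. By Step 2, for every state $s$ there are $\mu,\varepsilon,\varepsilon'$ such that $dec_\mu$ defines $\{s\}$ at the start of $P_\varepsilon P_{\varepsilon'}$.

**Step 4: the message.** Give the triples $(\tau,\mu,\mu')$ distinct positive numbers $n(\tau,\mu,\mu')$. Encode $(\tau,s,t)$ by the block

$$P_{\varepsilon_1}P_{\varepsilon_2}P_{\varepsilon_3}P_{\varepsilon_4}\,Z^{\,n(\tau,\mu,\mu')},$$

where $(\mu,\varepsilon_1,\varepsilon_2)$ describes $s$ and $(\mu',\varepsilon_3,\varepsilon_4)$ describes $t$. The run goes from an initial state to $u$, traverses the blocks of the given sequence, traverses one more excursion $P_\varepsilon$, and ends with $\rho$. Let $m_j$ be the time at which block $j$ starts.

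Let $out_\tau(u,y,z)$ be the disjunction, over $\mu$ and $\mu'$ and with $n=n(\tau,\mu,\mu')$, of

$$at(u)\wedge dec_\mu(y)\wedge N^2dec_{\mu'}(z)\wedge\bigwedge_{j<4}N^j\neg blank\ \wedge\bigwedge_{4\le j<4+n}N^jblank\ \wedge\ N^{4+n}\neg blank .$$

Between $m_0$ and $m_K$, four consecutive non-blank excursions begin only at the start of a block. The number of blanks that follow determines $(\tau,\mu,\mu')$, and the decoding formulas then determine $y$ and $z$. ∎

### 2.2 Computing on a run

The profile is constant along a run, so a run cannot visit the different strategies. It can, however, list their footprints, and a quantifier can then pick out a strategy that fits the list. We set this up in a form that will be used several times.

A *view* consists of rigid *naming formulas* $\nu_1(x,y,z),\dots,\nu_d(x,y,z)$, whose truth depends on $y$ and $z$ only through $y_e$ and $z_e$, together with one rigid formula for each symbol of a finite relational vocabulary. The *name* of $g\in W$ is the tuple of relations

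$$\big\langle\{(y_e,z_e)\mid\nu_h(g,y,z)\}\big\rangle_{h\le d}.$$

In each system the view defines a structure $\mathfrak A$ whose elements are the names. A tuple of names is in a relation if some tuple of global states with these names satisfies the corresponding formula. The formulas of a view may have further free variables, which are treated as parameters.

Equality of names is expressed by $\bigwedge_h\forall y.\forall z.(\nu_h(x,y,z)\Leftrightarrow\nu_h(x',y,z))$. Hence every first-order formula about $\mathfrak A$ translates into a rigid formula.

**Lemma 2.** *Fix $c$, a view, and a PSPACE query $Q$ in its vocabulary. There is a rigid formula $\theta(x)$ that holds of $g$, in any $c$-recurrent system, exactly when $(\mathfrak A,name(g))\in Q$. Outside the formulas of the view, its only atoms have the form $at(\cdot)$.*

*Proof.* A first-order sentence can test whether $\mathfrak A$ has at most $2^{dc^2}$ elements. On such structures $Q$ is first-order definable, since there are finitely many of them up to isomorphism. It remains to treat larger structures, for which $|\mathfrak A|\ge2$ and $|S|>c$.

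We use the standard description of polynomial space by a second-order transitive closure [7, 8]. There are a list $\vec R$ of $k$-ary relation symbols $R_\ell$ and first-order formulas $Init(x,\vec R)$, $Step(\vec R,\vec R')$ and $Acc(\vec R)$ with the following property. When $|\mathfrak A|\geq2$, we have $(\mathfrak A,a)\in Q$ if and only if there is a finite sequence $\vec R^0,\dots,\vec R^{\,n}$ of interpretations satisfying

$$Init(a,\vec R^0),\qquad Step(\vec R^{\,j},\vec R^{\,j+1})\ \text{ for } j<n,\qquad Acc(\vec R^{\,n}).\tag{1}$$

Here $\vec R$ holds a linear order and a configuration of a machine for $Q$, with tape cells indexed by $k$-tuples. The formula $Init$ checks that the order is linear and that the configuration is initial for the encoding of $(\mathfrak A,a)$ in that order. The formula $Step$ keeps the order and makes one move, and $Acc$ tests acceptance. Since $Q$ is closed under isomorphism, the choice of order does not matter.

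Apply Lemma 1 with a tag $\#$, a tag $\ell$ for each $R_\ell$, and a tag $(j,h)$ for each $j\le k$ and $h\le d$. Suppressing $u$, define

$$\begin{aligned}
tag_\tau&=\exists y.\exists z.\,out_\tau(y,z),\qquad\qquad sep=tag_\#\vee\bigvee_\ell tag_\ell,\\
fit(\vec x)&=\bigwedge_{j,h}\forall y.\forall z.\Big(\nu_h(x_j,y,z)\Leftrightarrow\bigcirc\big(\neg sep\;U\;out_{(j,h)}(y,z)\big)\Big),\\
Rel_\ell(\vec x)&=\bigcirc\big(\neg tag_\#\;U\;(tag_\ell\wedge fit(\vec x))\big).
\end{aligned}$$

Translate $Init$, $Step$ and $Acc$ into ESL, replacing $R_\ell(\vec x)$ by $Rel_\ell(\vec x)$ and $R'_\ell(\vec x)$ by $\bigcirc_{tag_\#}Rel_\ell(\vec x)$. Mark the translations with a star, and put

$$\theta(x)=\exists u.\blacklozenge\Big(tag_\#\wedge Init^*(x)\wedge\big((tag_\#\Rightarrow Step^*)\;U\;(tag_\#\wedge Acc^*)\big)\Big).$$

Suppose that $\theta(g)$ holds. The witnessing run need not have the form constructed in Lemma 1. However, the variables $\vec x$ occur in $Rel_\ell$ only as first arguments of naming formulas. So at every point $Rel_\ell$ defines some relation on $\mathfrak A$. Take these relations at the successive times at which $tag_\#$ holds, from the witnessing point up to the time that fulfils the until. They satisfy (1) with $a=name(g)$, so $(\mathfrak A,name(g))\in Q$.

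Conversely, take a sequence satisfying (1), and form a message as follows. For each member of the sequence, write an entry tagged $\#$ and then list the tuples of its relations. To list a tuple $(a_1,\dots,a_k)$ of $R_\ell$, write an entry tagged $\ell$, followed by an entry $((j,h),s,t)$ for each $j$, each $h$, and each pair $(s,t)$ in component $h$ of the name $a_j$. End the message with one more entry tagged $\#$. The states in entries tagged $\#$ or $\ell$ are arbitrary.

Lemma 1 provides a run carrying this message. At an entry tagged $\ell$, the formula $fit(\vec x)$ holds exactly when the names of $\vec x$ form the tuple listed there. So at each entry tagged $\#$, other than the final one, the formulas $Rel_\ell$ define the intended relations. The final entry keeps the searches in $fit$ and $Rel_\ell$ within the message. Hence $\theta(g)$ holds. ∎

### 2.3 Proof of Theorem 1

**(1) implies (2).** Put $same(x,y)=\blacklozenge(at(x)\wedge at(y))$. As naming formulas take $same(x,y)$ and, for each agent $i$,

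$$\nu_i(x,y,z)=\blacklozenge\big(\mathtt e_{\sigma(i)}(x)\wedge at(y)\wedge\bigcirc at(z)\big).$$

The name of $g$ then amounts to $\bar g$. The relations of $\bar M$ are defined as follows:

- transitions by $\blacklozenge(\mathtt e_J(x)\wedge\bigcirc\mathtt e_J(x'))$;
- propositions by $\blacklozenge(at(x)\wedge p)$;
- $\sim_j$, for $j\in Ags\cup\{e\}$, by $\blacklozenge(\mathtt e_j(x)\wedge\mathtt e_j(x'))$;
- $\sim_{\sigma(i)}$ by $\forall y.\forall z.(\nu_i(x,y,z)\Leftrightarrow\nu_i(x',y,z))$.

With $\theta$ from Lemma 2, the required sentence is $\exists x.(\mathtt e_J(x)\wedge\theta(x))$. Together with Proposition 1, this also gives the last assertion of the theorem.

**(2) implies (1).** Suppose that threads are unbounded. We show that the query "$p$ holds of an even number of elements" is not definable.

Take a graph in $\mathcal C$ with a thread $s_1\dots s_n$, and a word $w\in\{0,1\}^n$. Make the graph into an environment with one action per agent, constant observations, and all states initial. Let $p$ hold exactly at those $s_j$ with $w_j=1$, and let all other propositions be false. There is one profile, so $\bar M\cong M$ has universe $S$. The relation $\sim_e$ is equality and every other $\sim_j$ is universal. Each epistemic operator is therefore equivalent to $D_\emptyset$, to $A$, or to the identity.

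Contract the thread to a single vertex $*$. A path of the original graph is described by a path of the contracted graph, its *skeleton*, together with a starting position in the thread if the skeleton starts at $*$. A *frame* consists of a skeleton and an assignment of vertices of the contracted graph to the variables.

We claim that for each formula $\psi$ there is a number $q$, depending only on $\psi$, with the following property. For each graph, thread and frame, the truth of $\psi$ is expressed, for all $w$, by a first-order formula over the ordered word $w$ of quantifier rank at most $q$. Its free variables stand for the starting position and for the positions of the variables assigned to $*$.

There are only finitely many inequivalent formulas of a given rank in given variables. We may therefore form infinite conjunctions and disjunctions without raising the rank. The claim now follows by induction on $\psi$.

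- Atoms and Boolean operations are immediate.
- $\exists x$ becomes a disjunction over contracted vertices, with a position quantifier for $*$.
- $A$ becomes a conjunction over the skeletons with the same first vertex.
- $D_\emptyset$ becomes a conjunction over all skeletons, with a universal quantifier for the starting position.
- $\bigcirc$ either advances the position, or removes the first vertex of the skeleton and resets the position to the first one. This costs at most two quantifiers.
- $U$ becomes a disjunction over the place in the skeleton at which it is fulfilled, with a conjunction over the places up to that one. It needs one existential and one universal position quantifier, with order constraints at the first and last of these places.

Let $a=\lfloor n/2\rfloor$. For large $n$, the words $1^a0^{n-a}$ and $1^{a+1}0^{n-a-1}$, with their first positions marked, satisfy the same formulas of rank $q$ [9]. A given sentence thus has the same value in the two systems on any run starting at $s_1$. The query has different values. ∎

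## 3 Applications

### 3.1 Common knowledge and fixpoints

For $G,H\subseteq Ags$ with $G$ nonempty, write $C_G^H\psi$ for the greatest fixpoint of

$$X\equiv\bigwedge_{i\in G}D_{\{i\}\cup\sigma(H)}(X\wedge\psi).$$

This is the notion of common knowledge considered in [1]. It says that $\psi$ holds at the end of every chain of points in which each step preserves the strategies of $H$ and the observation of some member of $G$.

**Corollary 1.** *For every $c$ and every ESL formula $\psi$, the formula $C_G^H\psi$ is equivalent on $c$-recurrent systems to an ESL formula.*

*Proof.* Use the view whose only naming formula is $same(x,y)$, so that names are environment states. Give it the relations $\sim_i$ for $i\in G$, and two unary relations with a parameter $x_0$:

$$In(x)=\blacklozenge(at(x)\wedge\mathtt e_{\sigma(H)}(x_0)),\qquad Bad(x)=\blacklozenge(at(x)\wedge\mathtt e_{\sigma(H)}(x_0)\wedge\neg\psi).$$

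Let $Q$ say that no element of $Bad$ can be reached from the distinguished element by $\sim_i$-steps inside $In$. With $\theta$ from Lemma 2, take $\exists x_0.(\mathtt e_J(x_0)\wedge\theta(x_0))$. ∎

For the rest of this section, fix the action sets, and assume that some agent has at least two actions. An environment is *recording* if it has propositions $did_{i,a}$ such that, for every state $s$ and joint action $b$, some $b$-successor of $s$ satisfies $did_{i,a}$ if and only if $b_i=a$. This holds, for example, if each state is labelled with the joint action that produced it. The agents need not observe these labels.

In a recording environment, if $s$ is the first member of a pair in $fp(\alpha_i)$, then

$$\alpha_i(s)=\{a\mid did_{i,a}\text{ holds at some }t\text{ with }(s,t)\in fp(\alpha_i)\}.\tag{2}$$

Call $E$ *strongly connected* if the graph of the profile that enables all actions is strongly connected. If $E$ is recording, every vertex of this graph has at least two successors. A strongly connected recording environment thus gives a $0$-recurrent system with either $\Sigma^{all}(E)$ or $\Sigma^{unif}(E)$. If all its states are initial, the system is also faithful, by (2). The next result allows any set of initial states.

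**Corollary 2.** *Over strongly connected recording environments, with $\Sigma^{all}$ or $\Sigma^{unif}$, every sentence of the modal $\mu$-calculus with modalities $A\bigcirc$ and $D_G$, for $G\subseteq J$, is equivalent to an ESL sentence.*

*Proof.* A fixed $\mu$-calculus sentence defines a polynomial-time query that is invariant under bisimulation. By Theorem 1, it suffices to show that $g\mapsto\bar g$ is a bisimulation from $M$ to $\bar M$. The forward conditions are immediate.

For transitions, (2) shows that global states with the same image enable the same actions at their common state. So their successors have the same images.

For $D_G$, suppose that the images of $(s,\alpha)$ and $(t,\beta)$ agree on $G$. Obtain $\beta'$ from $\beta$ by replacing $\beta_i$ with $\alpha_i$ whenever $\sigma(i)\in G$. This changes no footprint. By (2), the profiles $\beta$ and $\beta'$ agree along any $\beta$-path from $I$ to $t$. Hence $(t,\beta')$ is in $W$, has the same image as $(t,\beta)$, and agrees with $(s,\alpha)$ on $G$. ∎

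### 3.2 Properties of environments

Let $\mathcal E$ be the class of strongly connected recording environments, over the fixed action sets, in which a proposition $init$ marks the initial states. An isomorphism of environments is a bijection of states that preserves the labelled transitions, the propositions and the observation partitions. A sentence *defines* a class $P$ of pairs $(E,s)$ if, in each system $(E,\Sigma^{all}(E))$ with $E\in\mathcal E$, it holds exactly at the points whose environment state $s$ has $(E,s)\in P$.

**Theorem 2.** *Let $P$ be an isomorphism-closed class of pairs $(E,s)$ with $E\in\mathcal E$, and let $n$ denote the number of states.*

1. *$P$ is definable in ESL if and only if it is decidable in space $2^{O(n)}$.*
2. *$P$ is definable in ESL without the atoms $\mathtt e_{\sigma(i)}(x)$ if and only if it is decidable in space $n^{O(1)}$.*

*Proof.* The upper bound in (1) follows from Proposition 1, since $|W|=2^{O(n)}$. In (2), a variable matters only through its environment state. Expanding the quantifiers over $S$ gives a variable-free formula of polynomial size, and model checking the variable-free logic is in PSPACE [2, 3].

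For the converses, we first define the labelled transitions. For a joint action $b$, put

$$Tr_b(x,x')=\blacklozenge\Big(at(x)\wedge\bigcirc at(x')\wedge\bigwedge_i\bigwedge_{a\ne b_i}\neg\mathsf{EX}\,did_{i,a}\Big).$$

The last conjunct says that only $b$ is enabled. Every state $s$ is reachable under the profile that enables only $b$ at $s$ and everything elsewhere. So $Tr_b(x,x')$ holds exactly when $(x_e,b,x'_e)\in{\to}$.

Thus $E$ itself is given by a view, with naming formula $same(x,y)$, that uses no atom $\mathtt e_{\sigma(i)}$. Lemma 2 and the sentence $\exists x.(at(x)\wedge\theta(x))$ prove (2).

For (1), we show that $|\bar M|\ge2^{n/2}$. Let $i$ have two actions. Choose a spanning tree of the transition graph, directed away from an initial state. At least $n/2$ states have at most one child. At each such state $s$, choose an action $a_s$ of $i$ that permits the edge to its child, or any action if $s$ is a leaf.

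For each set $V$ of these states, let $i$ enable only $a_s$ at $s\in V$, and all actions elsewhere. When the other agents enable everything, all states remain reachable. By (2), distinct sets $V$ give distinct footprints.

Now add the relations $Tr_b$ to the view that defines $\bar M$. Consider the following query. It forms the quotient of its input by $\sim_e$, and rejects unless the result is an environment in $\mathcal E$ whose number $n$ of states has $2^{n/2}$ at most the size of the input. Otherwise it decides $P$. This is a PSPACE query, so Lemma 2 applies. ∎

Theorem 2 replaces the search for a translation by an estimate of space. For example, each of the following is expressed by a single ESL sentence over $\mathcal E$.

- Agent $i$ has a uniform perfect recall strategy that keeps $p$ true forever. The subset construction decides this in time $2^{O(n)}$ [10].
- For fixed LTL goals, every uniform deterministic profile that survives iterated simultaneous deletion of weakly dominated strategies guarantees $\Box p$.
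- More than half of the uniform deterministic profiles guarantee a fixed LTL formula.

The last two can be computed from the normal form of the game, which has size $2^{O(n)}$.

The hypotheses can be met by allowing a restart. Let $E$ be any environment over the fixed action sets whose states are all reachable. Add a state $\star_b$ for each joint action $b$, and give the new states a new observation. Let $b$ lead from every state to $\star_b$, and let every action lead from the new states to each initial state. Add $init$, and fresh propositions $did_{i,a}$ that are true exactly at the states $\star_b$ with $b_i=a$.

The resulting environment $E^+$ is in $\mathcal E$. Each profile reaches the same old states as its restriction does in $E$, and $E$ can be read off from $E^+$. So every invariant property of $(E,s)$ decidable in space $2^{O(n)}$ is expressed by an ESL sentence evaluated in $(E^+,\Sigma^{all}(E^+))$.

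If the restart may lead to any state, then every profile has a strongly connected graph without threads, and every resulting system is faithful. Theorem 1 then applies to the deterministic strategy classes as well.

## 4 Common Knowledge without Recurrence

The formula proposed in [1] for $C_G^H\psi$ is $C_G(\mathtt e_{\sigma(H)}(x)\Rightarrow\psi)$, with $x$ naming the strategies of $H$. The authors note that initial states require care. When all states are initial, the formula is correct. In general, it constrains only the last point of a chain. The intermediate points may have states that are unreachable under the strategies named by $x$. No other formula can repair this.

**Theorem 3.** *Let $G,H\subseteq Ags$ with $|G|\ge2$ and $H\ne\emptyset$, and use any of the four strategy classes.*

1. *No ESL sentence is equivalent to $C_G^Hp$ over all finite environments.*
2. *There is a knowledge-based program, with a test involving temporal operators and common knowledge, such that no ESL sentence holds at all initial points of exactly those finite environments in which the program has an implementation.*

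*Proof.* Choose distinct agents $1,2\in G$ and an agent $h\in H$. Let $B$ be a finite bipartite graph with sides $L,R$ and two marked edges $a,b$. Define an environment $E_B$ with initial state $\iota$ and further states $L\times R$.

Agent $h$ has actions $0$ and $1$, and the others have one action. From $\iota$, action $0$ leads to any edge of $B$, and action $1$ leads to any pair in $L\times R$. All other states have only self-loops. At $(l,r)$, agent 1 observes $l$, agent 2 observes $r$, and the others observe the pair. Everyone recognizes $\iota$. The proposition $p$ is false only at $b$. The proposition $start$ is true only at $a$, and $\mathit{off}$ is true at the pairs that are not edges.

Let $\alpha$ be the profile in which $h$ always plays $0$. At $(a,\alpha)$, the formula $C_G^Hp$ holds exactly when $a$ and $b$ lie in different components of $B$.

In contrast, every ordinary common knowledge relation, for a nonempty $G'\subseteq J$, is reached in at most three steps.

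- If $G'$ is a singleton, one step suffices.
- If $G'$ contains some $\sigma(j)$ and another index, the relation is universal. Move to $\iota$ using $\sigma(j)$, change $j$'s strategy using the other index, and move to the destination using $\sigma(j)$.
- If $G'$ contains $1$ and $2$ but no strategic index, then any two pairs are two steps apart, and $\iota$ is separate from them.
- In the remaining case, the relations $\sim_j$ for $j\in G'$ are nested, and one step suffices.

Let $\mathfrak B$ be the disjoint union of $B$ and the set of profiles, with unary predicates saying which actions a profile enables at $\iota$. As far as truth is concerned, a point is determined by its profile, the pair at which its run ends, and whether the time is $0$. By the three-step bound, every semantic clause of ESL is first-order over $\mathfrak B$. So each ESL formula has a first-order translation that is independent of $B$.

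Now take two graphs on the same sides $L,R$. The first is a cycle with $4m$ edges, with $a$ and $b$ opposite. The second consists of two cycles with $2m$ edges each, one containing $a$ and the other $b$. By Hanf locality [9], for large $m$ they satisfy the same sentences of any given quantifier rank. Their sets of profiles are identical, so the same is true of the two structures $\mathfrak B$, even with $\alpha$ marked. But $C_G^Hp$ distinguishes them. This proves (1).

For (2), give $h$ the program

$$\textbf{if }\ K_h\big(A\bigcirc(start\Rightarrow C_Gp)\ \vee\ \mathsf{EX}\,\mathit{off}\big)\ \textbf{ then }0\textbf{ else }1,$$

where $K_h=D_{\{h\}}$. An implementation is a uniform profile that, at every state it reaches, does what the program prescribes when the test is evaluated in the runs of that profile alone [11].

Consider the two graphs above, with $m\geq2$. A profile that enables $1$ at $\iota$ makes the test true there, so it is not an implementation. A profile that plays $0$ at $\iota$ makes the test true there exactly when $a$ and $b$ are disconnected. Actions at other states have no effect, and can be chosen as the program prescribes. So an implementation exists for the second graph and not for the first. Truth at all initial points is first-order over $\mathfrak B$, and (2) follows. ∎

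The proof of (1) also applies when $\Sigma$ consists of the two constant deterministic profiles. These systems are faithful, so Theorem 1 does not extend to all faithful systems.

It remains to ask whether the quantifiers were needed for their original purpose. When all states are initial, Jamroga and van der Hoek's operator $\langle\!\langle H\rangle\!\rangle^\bullet_{C(G)}\psi$ [4] is rendered in [1] as $\exists x.C_G(\mathtt e_{\sigma(H)}(x)\Rightarrow\psi)$. It is suggested there that the variable-free logic, which omits $\exists x$ and $\mathtt e_j(x)$, cannot express it. We confirm this.

**Theorem 4.** *Let $G,H\subseteq Ags$ with $|G|\ge2$ and $H\neq\emptyset$, and use $\Sigma^{unif}$ or $\Sigma^{unif,det}$. Over finite environments in which all states are initial, no variable-free formula is equivalent to $\chi=\exists x.C_G(\mathtt e_{\sigma(H)}(x)\Rightarrow\Diamond p)$.*

*Proof.* Choose agents $1,2,h$ and actions as before. For $m\geq1$, take states $c_0,c_1,win,lose$, and four *rows* of states $(a,b,j)$, where $a,b\in\{0,1\}$ and $-m\le j\le m$.

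The state $(a,b,-m)$ leads to $c_a$, the state $(a,b,m)$ leads to $c_b$, and the other row states lead to $win$. The state $c_d$ leads to $win$ if $h$ plays $d$, and otherwise to $lose$. The states $win$ and $lose$ have only self-loops, and $p$ holds only at $win$.

On the rows, agent 1 observes $(a,b,\lfloor j/2\rfloor)$ and agent 2 observes $(a,b,\lceil j/2\rceil)$. Nobody distinguishes $c_0$ from $c_1$. In all other cases agents observe the state. Each row is a common knowledge class for $G$, so $\chi$ holds at $(a,b,0)$ exactly when $a=b$.

Let $\delta(g)$ be the set of actions that $h$'s strategy in $g$ enables at $c_0$ and $c_1$. Exchanging $0$ and $1$ in the labels $a,b,d$ and in $h$'s actions gives an automorphism $\kappa$ of $M$.

For $k<m$, put $g\,Y_k\,g'$ if $\delta(g)=\delta(g')$ and the two environment states are either equal or of the form $(a,b,j)$ and $(a',b',j)$, where

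$$a=a'\ \text{ if } j\le k-m,\qquad\qquad b=b'\ \text{ if } j\ge m-k.\tag{3}$$

Put $g\,Z_k\,g'$ if $g\,Y_k\,g'$ or $g\,Y_k\,\kappa(g')$. Each $Z_k$ is symmetric, preserves $p$, and is a bisimulation for the transition relation.

Let $\sim$ be the relation on global states of any $D_{G'}$, or of any $C_{G'}$ with $G'$ nonempty. We claim that if $g\,Z_{k+1}\,g'$ and $g\sim g_1$, then $g_1\,Z_k\,g_1'$ for some $g_1'\sim g'$.

Since $\kappa$ is an automorphism, we may assume that $g\,Y_{k+1}\,g'$. Write $g=(s,\alpha)$, $g'=(s',\alpha')$ and $g_1=(t,\beta)$. Because $W=S\times\Sigma$, the relation $\sim$ consists of an equivalence on states together with agreement on some set of strategies. (As before, common knowledge involving a strategic index and another index is universal.)

Obtain $\beta'$ from $\alpha'$ by copying from $\beta$ the choice of $h$ at $c_0$ and $c_1$. If $\sim$ preserves $h$'s strategy, then $\beta'=\alpha'$. So in every case $\beta'$ meets the constraint that $\sim$ places on strategies.

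If $s=s'$, or if the equivalence on states is universal, take $g'_1=(t,\beta')$. Otherwise $s=(a,b,j)$, $s'=(a',b',j)$ and $t=(a,b,j_1)$. Put $t'=(a',b',j_1)$.

If $|j_1-j|\le1$, then (3) at level $k+1$ for $j$ gives (3) at level $k$ for $j_1$, and we take $g_1'=(t',\beta')$. If $|j_1-j|>1$, then $\sim$ is a common knowledge relation that does not constrain strategies. At most one condition in (3) applies to $j_1$, so $g_1$ is $Y_k$-related to $(t',\beta')$ or to $(\kappa(t'),\beta')$. Take $g'_1=(t',\beta')$ in the first case and $g'_1=(t',\kappa(\beta'))$ in the second. This proves the claim.

By induction on formulas, paths that are pointwise $Z_k$-related satisfy the same variable-free formulas with at most $k$ nested epistemic operators. For any $\alpha$, the runs from $((0,0,0),\alpha)$ and $((0,1,0),\alpha)$ are pointwise $Z_{m-1}$-related, and $\chi$ distinguishes them. Since $m$ is arbitrary, the theorem follows. ∎

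## 5 Conclusions

Earlier expressiveness results for ESL translate particular logics and notions into it [1, 3]. We know of no earlier exact characterization. The closest result for a related logic is that of Laroussinie and Markey [12], who show that CTL and CTL\* with propositional quantifiers both have the power of monadic second-order logic. Memoryless strategies resemble quantified propositions. ESL goes further because its quantifiers may occur *inside* a path formula, where they can compare a strategy with a stretch of the current run. Hybrid extensions of CTL\* that bind variables to single states have been compared with one another by Kernberger and Lange [13].

Several ingredients of the proofs are classical. The logical description of polynomial space comes from descriptive complexity [7, 8], and the use of a path as a computation history goes back to Sistla and Clarke [6]. That last exits form a tree is familiar from the enumeration of Euler tours [14]. Here the tree serves as a code that a future-time formula can read in an unlabelled graph. Propositions for actions are also used by Knight and Maubert [15].

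The distinction behind Theorem 3 is that between common knowledge of an implication and the relativized common knowledge of van Benthem, van Eijck and Kooi [16]. The theorem shows that it survives quantification over global states and strategies. For terminating protocols, one should therefore take $C_G^H$ as a primitive, or add a restart to the environment. Common knowledge of strategies under perfect recall has been studied, in a different semantics, by Sierra Miranda and Studer [17].

The formulas constructed here establish definability and are not meant as convenient specifications. It would be useful to find short formulas for particular fixpoints. Two other questions remain open: a characterization of the variable-free logic, and a version of Theorem 1 that keeps apart strategies which have equal footprints but behave differently against particular opponents.
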